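\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mmax}{M_{\max}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\indic}{\mathbf 1}

\begin{document}

\title{The cost of dependence in sequential sampling for unseen categories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discovery study may stop once every category with prevalence at least
$\eps$ has been observed. For incidence data, existing data-dependent
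guarantees of this kind assume that categories occur independently. We remove
this assumption and determine what its removal costs. Sampling units are
i.i.d.\ sets of finite expected size $S$, with arbitrary dependence inside each
set. We give an explicit finite-sample confidence bound for the maximum unseen
probability, and a stopping rule based on it. Our benchmark is the best
label-free rule that assumes independence, is tailored to the true
prevalences, and is run on independent data. Fix an error level at most $1/4$
and any $\delta>0$, and let $\eps$ be small. At every population, our rule
needs at most $e+\delta$ times the benchmark sample size, up to an additive
term of order $1/\eps+\log(1+S)$. No rule that is valid under arbitrary
dependence can replace $e$ by a smaller constant. This factor can be avoided
when the categories are in fact independent and $S$ is at most polynomial in
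$1/\eps$. A second rule, again valid under arbitrary dependence, then attains
the local minimax sample size of the independent model up to
$\delta\eps^{-1}\log(1/\eps)$. For quasi-polynomial $S$ this is impossible.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Many studies record which categories are present in each of a series of
sampling units: mutations in tumours, species at sites, or failures in test
runs. The investigator wants to stop as soon as no common category can still
be missing. \citet{CBPF} formalised this goal through the \emph{maximum unseen
probability}, the largest prevalence among the categories not yet observed.
They derived confidence bounds for it in the Bernoulli product model, in which
categories enter a unit independently of one another, and turned the bounds
into stopping rules.

As they note for cancer variants, the independence assumption is known to be
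false in applications. Some tumours carry far more mutations than others,
species share habitats, and one fault can trigger many failures. With many
more categories than units, the dependence is hard to estimate, and the
categories that matter here have not even been observed.

This raises two questions. How many more units are needed when the categories
are dependent? And how many are wasted by guarding against dependence when
they are independent? Both questions are statistical. If the prevalences were
known, a union bound would give a sample size that is sufficient under any
dependence. The difficulty is that dependence can conceal the evidence from
which that sample size has to be inferred.

We work in the following model. A \emph{population} is the law of a random set
$X\subset\mathbb N$ with prevalences $p_j=\P(j\in X)$ and total mass
$S=\sum_jp_j<\infty$. The units $X_1,X_2,\ldots$ are independent copies of
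$X$. After $n$ units, category $j$ has \emph{column}
$(\indic\{j\in X_i\})_{i\le n}$ and count $N_j$, and
\[
\Mmax=\max_{j:N_j=0}p_j .
\]
We write $\P_p$ for the \emph{product population} with prevalences $p=(p_j)$,
in which the events $\{j\in X\}$ are independent.

\subsection{Preview of our contributions}

Fix a threshold $\eps\in(0,1/2]$ and a level $\alpha$, and put
$L=\log(1/\eps)$. A category is \emph{relevant} if $p_j\ge\eps$. A \emph{rule}
is a stopping time $\tau\in\{1,2,\ldots,\infty\}$ that ignores labels: its
decisions depend only on the multiset of nonzero columns and on external
randomness. It \emph{errs} if it stops while a relevant category is unseen. We
call a rule \emph{valid} if it errs with probability at most $\alpha$ in every
population, and \emph{product-valid} if this holds in every product
population. Our benchmark is
\begin{equation}\label{eq:benchmark}
n^\star(p)=\min\bigl\{n:\ \P_p(\tau\le n)\ge 1/2
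\text{ for some product-valid rule }\tau\bigr\}.
\end{equation}
The rule in \eqref{eq:benchmark} may be designed for the particular $p$. All
comparisons with this benchmark are for fixed $\alpha\le1/4$ and small $\eps$.

We first give an explicit confidence bound for $\Mmax$ and an explicit rule
$\hat\tau$. Both have finite-sample guarantees in every population, and the
guarantees survive the addition of arbitrary spurious categories
(Theorems~\ref{thm:bound} and~\ref{thm:rule}).

We then show that the worst-case cost of dependence is exactly a factor $e$.
For each $\delta>0$ and every population,
\[
\E\hat\tau\le(e+\delta)\,n^\star(p)+O\bigl(1/\eps+\log(1+S)\bigr)
\]
(Theorem~\ref{thm:upper}). No valid rule attains a smaller constant, even in a
population with two types of unit and $S\le1$ (Theorem~\ref{thm:sharp}). For
power-law prevalences the constant is $1$, whatever the dependence
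(Corollary~\ref{cor:zipf}).

Finally, we show that the factor $e$ need not be paid on independent data,
provided $S\le\eps^{-A}$ for a fixed $A$. A single valid rule stops under
every such $\P_p$ as early, up to $\delta L/\eps$, as any product-valid rule
can stop throughout a small neighbourhood of $p$ (Theorem~\ref{thm:free}).
Some restriction on $S$ is needed: when $\log S$ may be a large multiple of
$L^2$, the factor $e$ returns even on independent data
(Theorem~\ref{thm:huge}).

\subsection{Related work}

The closest work is \citet{CBPF}, which builds on the multinomial bounds of
\citet{Painsky}. For unbounded alphabets, their bound uses the data through an
estimate of $S$. It is proved under independence and at a fixed sample size,
and its optimality is assessed in the worst case over $p$. They propose
adaptation to the prevalences as the next problem. \citet{CBDF} pursue it with
Bayesian nonparametric priors. They obtain sharper credible bounds with
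asymptotic frequentist coverage, and retain independence for incidence data.
Our guarantees use neither independence nor a prior, and our comparisons hold
population by population.

\citet{Eriksson} treats dependent incidence data for a different target, the
number of future discoveries, under a bound on the size of a unit.
\citet{Feldman} estimate probabilities of general data-dependent events in
mean squared error. \citet{CK} and \citet{BCK} study uniform estimation of
infinitely many Bernoulli means, without and with dependence. These works do
not address the sample size needed to certify that $\Mmax<\eps$. A benchmark
that is tailored to one instance but must be sound at all instances, as in
\eqref{eq:benchmark}, is used in learning theory by \citet{DP}.

Several of our tools are borrowed. The lower bounds use the truncated
second-moment method for sparse mixtures \citep{Ingster,DJ}, a setting in
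which strong dependence is known to hurt \citep{HJ}. Deriving a linear
statistic by convex duality follows \citet{JN}, \citet{VV} and \citet{PW}.
Covariances are computed by the decomposition of \citet{Hoeffding}, and the
removal of influential units is in the spirit of the regularity lemma of
\citet{DSTW}. The main new step is Proposition~\ref{prop:robust}. It shows
that a smoothed linear statistic designed for independent data remains safe
under any dependence, once the observed columns pass a check on their
overlaps.

\subsection{Other applications}

Taking $|X|=1$ gives multinomial sampling, so species and incidence data are
covered by the same bound. Next, let $X$ list the members of a countable set
system that contain a random point, where the sets have summable measures. No
relevant category is unseen exactly when the sample is an $\eps$-net
\citep{HW}. A valid rule therefore certifies an $\eps$-net without a bound on
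the VC dimension. In random software testing, $X$ is the set of branches
reached by an input, and nested branches are dependent by construction.

\section{Confidence bounds under arbitrary dependence}\label{sec:bound}

\subsection{A plug-in bound}

In every population, a union bound gives
\[
\P(\Mmax\ge u)\le\Lambda_n(u):=\sum_{j:p_j\ge u}(1-p_j)^n,\qquad u>0.
\]
We replace each $p_j$ by its least favourable value in an ordinary binomial
confidence interval. With $\kl$ the Bernoulli Kullback--Leibler divergence and
$\sup\emptyset=0$, let
\begin{align*}
I_n(k)&=\{x\in[0,1]:\ n\,\kl(k/n,x)\le\log(8/\alpha)\},\\
w_n(k;u)&=\sup\{(1-x)^n:\ x\in I_n(k),\ x\ge u\},\qquad
\hat\Lambda_n(u;\alpha)=\sum_{j\ge1}w_n(N_j;u).
\end{align*}
The sum is infinite for $u\le1-(\alpha/8)^{1/n}$. For larger $u$ it involves
only observed categories.

\begin{theorem}\label{thm:bound}
Let $U_n(\alpha)=\inf\{u>0:\hat\Lambda_n(u;\alpha)\le\alpha/4\}$. For every
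population, every $n\ge1$ and every $\alpha\in(0,1)$,
\[
\P\bigl(\Mmax\le U_n(\alpha)\bigr)\ge1-\alpha .
\]
\end{theorem}

The intervals $I_n$ carry no multiplicity correction. It suffices that the
intervals which cover account for half of $\Lambda_n(u)$, and Markov's
inequality ensures this under any dependence.

\subsection{A stopping rule}

For $i\ge1$ let $m_i=\lceil i/\eps\rceil$ and $\alpha_i=\alpha/(i(i+1))$, and
define
\[
\hat\tau=\min\bigl\{m_i:\ \hat\Lambda_{m_i}(\eps;\alpha_i)\le\alpha_i/4\bigr\}.
\]

\begin{theorem}\label{thm:rule}
In every population, $\hat\tau$ is almost surely finite and errs with
probability at most $\alpha/2$.
\end{theorem}

Spurious categories can only increase $\hat\Lambda_n$. Hence the error bounds
in both theorems still hold for the genuine categories when arbitrary columns
are appended to the data.

\section{Dependent categories}\label{sec:dependent}

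Throughout the rest of the paper $\alpha\le1/4$. We write
$\lambda_j=p_j/\eps$ and $y_j=\lambda_je^{-\lambda_j}$.

\subsection{An upper bound at every population}

Two things delay a product-valid rule. Relevant categories must have time to
appear, and the irrelevant ones must be too few to hide relevant ones among
them. The next proposition quantifies both.

\begin{proposition}\label{prop:lower}
Let $n=n^\star(p)$, $s=n\eps/(1-\eps)^2$ and $k=\lceil es\rceil+5$. Then
\[
\sum_{j:p_j\ge\eps}(1-p_j)^n\le\log4
\qquad\text{and}\qquad
\sum_{j:p_j<\eps}y_j^{\,k}\le100 .
\]
\end{proposition}

The same two sums control the mean of $\hat\Lambda$ at a sample size about $e$
times larger. That mean depends only on the prevalences, which gives the
following comparison.

\begin{theorem}\label{thm:upper}
For $\delta\in(0,1)$ there are $\eps_0=\eps_0(\delta)>0$ and
$C=C(\alpha,\delta)$ such that, for $\eps\le\eps_0$ and every population,
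\[
\hat\tau\le(e+\delta)\,n^\star(p)+\frac C\eps+4\log(1+S)
\]
with probability at least $1-\delta$. The same bound holds for $\E\hat\tau$.
\end{theorem}

For power laws the rule has the optimal leading constant.

\begin{corollary}\label{cor:zipf}
Fix a population with $p_j\sim cj^{-\gamma}$, where $c>0$ and $\gamma>1$, and
with any dependence. As $\eps\to0$, we have $n^\star(p)\sim L/(\gamma\eps)$ and
$\P(\hat\tau\le(1+\delta)n^\star(p))\to1$ for every $\delta>0$.
\end{corollary}

For comparison, the unbounded-alphabet bound of \citet{CBPF} is asymptotic to
$(\log n)/n$. It reaches $\eps$ after about $L/\eps$ units, which is $\gamma$
times as many.

\subsection{A matching lower bound}

\begin{theorem}\label{thm:sharp}
For $\delta\in(0,1)$ there is $c>0$ such that the following holds for all
small $\eps$. There is a population with at most $1/\eps$ categories, $S\le1$
and $n^\star(p)\ge cL/\eps$, in which every valid rule satisfies
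\[
\P\bigl(\tau\le(e-\delta)\,n^\star(p)\bigr)<1/2 .
\]
\end{theorem}

In this population the additive terms of Theorem~\ref{thm:upper} are
$o(n^\star(p))$, so the constant $e$ is optimal.

Here is the intuition for its value. Put $t=n\eps$. A miss becomes likely when
there are about $e^t$ categories of prevalence $\eps$. If they are
independent, about $t^k/k!$ of them have count $k$, so the largest count is
near $et$. If they are confined to a common set of rare units, no count need
be much above $t$. They can then stay hidden among rarer categories for $e$
times as long.

\section{Independent categories}\label{sec:independent}

\subsection{A local benchmark}

We now ask how a valid rule can perform under $\P_p$. As in local minimax
theory, we require its competitors to do well near $p$ and not only at $p$.
Call $q$ a \emph{$\delta$-perturbation} of $p$ if it is obtained by adding
finitely many categories of total mass at most $\delta S$, each matched to a
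different category $j$ of $p$ and with prevalence in
$[(1-\delta)p_j,(1+\delta)p_j]$. Define
\[
n^\star_\delta(p)=\min\Bigl\{n:\ \inf_q\P_q(\tau\le n)\ge1/2
\text{ for some product-valid rule }\tau\Bigr\},
\]
where $q$ ranges over the $\delta$-perturbations of $p$. Then
$n^\star\le n^\star_\delta$. The proof of Corollary~\ref{cor:zipf} shows that
the two are asymptotically equal for power laws.

\begin{theorem}\label{thm:free}
Fix $A\ge1$ and $\delta\in(0,1/2)$. For all $\eps\le\eps_0(A,\delta,\alpha)$
there is a rule $\tilde\tau\le\hat\tau$ with the following properties.
\begin{enumerate}
\item[(i)] It errs with probability at most $\alpha$ in every population,
whatever its dependence and its total mass.
\item[(ii)] For every $p$ with $S\le\eps^{-A}$,
\[
\P_p\Bigl(\tilde\tau\le n^\star_\delta(p)+\frac{\delta L}{\eps}\Bigr)\ge1-\delta .
\]
\end{enumerate}
\end{theorem}

The rule does not depend on $p$. Since $\tilde\tau\le\hat\tau$, it also
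satisfies the bounds of Theorem~\ref{thm:upper} and Corollary~\ref{cor:zipf}.

\subsection{Construction of the rule}\label{sec:construction}

The statistic $\hat\Lambda$ is a sum of nonnegative terms. A product-valid
rule can also exploit cancellation between categories, which Markov's
inequality does not protect. We extract such cancellation in the form of a
signed score, and then make that score safe under dependence. Set
\begin{gather*}
\ell=\lceil L\rceil,\qquad \zeta=\delta/10,\qquad
\Delta=\lceil\zeta L/\eps\rceil,\qquad M=\eps^{-A-2},\\
\Gamma=(A+3)/\zeta,\qquad \eta=e^{-2\Gamma}/(2e),\qquad
\omega=\delta\eta\eps/2,\qquad \bar x=32\Gamma\eps .
\end{gather*}
Below, $n$ is a positive multiple of $\Delta$ with $n\le2(A+2)L/\eps$. For a
function $a$ on $\{0,\ldots,n\}$ we write $\E_xa=\E\,a(\Bin(n,x))$.

\paragraph{Profiles and certificates.}
Let $x_r=\eta\eps+r\omega$, for the integers $r\ge0$ with
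$x_r\le8\Gamma\eps$, and let $\upsilon_r$ be the uniform law on
$[x_r,x_r+2\omega]$. A \emph{profile} is a measure $\mu=\sum_r\mu_r\upsilon_r$
with $\mu_r\in\{0,\eps^\zeta,1,\eps^{-\zeta},\eps^{-2\zeta},\ldots\}$ and
$\mu_r\le M$. The number of pairs $(n,\mu)$ is bounded in terms of $A$ and
$\delta$. A \emph{certificate} for $(n,\mu)$ is a function
$a:\{0,\ldots,n\}\to[-1,1]$ such that
\begin{equation}\label{eq:cert}
\E_xa^2\le\E_xa\ \text{ on }[0,\bar x],\qquad
\E_xa\ge L^{-3}(1-x)^n\ \text{ on }[\eps,\bar x],\qquad
\int\E_xa\,\mu(dx)\le1 .
\end{equation}
Given $p$ with $S\le\eps^{-A}$, let $K_r$ be the number of $j$ with
$p_j\in[x_r,x_r+\omega)$. For small $\eps$ we have $K_r\le M$. The
\emph{profile of $p$} takes the largest permitted $\mu_r\le\eps^\zeta K_r$, so
that
\begin{equation}\label{eq:profile}
\eps^{2\zeta}K_r\le\mu_r\le\eps^\zeta K_r .
\end{equation}

\begin{proposition}\label{prop:dual}
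For all $\eps\le\eps_0(A,\delta)$, if $S\le\eps^{-A}$, $\mu$ is the profile of
$p$ and $n\ge n^\star_\delta(p)$, then $(n,\mu)$ has a certificate.
\end{proposition}

\paragraph{Smoothing.}
Fix one certificate $a$ for each pair that has one. Let $V/\omega$ have the
$\mathrm{Beta}(\ell+1,\ell+1)$ law, and define
\[
\bar a(k)=\frac1M+\E\,a\bigl(k+\Bin(n-k,V)\bigr),\qquad g(x)=\E_x\bar a .
\]
Thus $\bar a$ averages the score over artificial sightings added at a small
random rate.

\paragraph{Screening and testing.}
Let $N_j^0$ be the count of $j$ in the first $\Delta$ units, and put
\[
J^+=\{j:N_j^0\ge\Delta\eps/2\},\qquad
J=\{j\in J^+:N_j^0\le2\Gamma\Delta\eps\}.
\]
Call the next $n+\ell^2$ units the \emph{main sample}. A pair $(n,\mu)$ with a
certificate \emph{passes} if the following three conditions hold.
\begin{enumerate}
\item[(T1)] $|J^+|\le M$.
\item[(T2)] $\sum_i(|X_i\cap F|-1)_+\le2(A+3)|F|$ for every $F\subseteq J$
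with $|F|\le\ell$, where $i$ runs over the main sample.
\item[(T3)] $\sum_{j\in J}\bar a(N_j)\le\eps^{-3\zeta}$ for every choice of
$n$ units from the main sample, where the $N_j$ are the counts in the chosen
units.
\end{enumerate}
The rule $\tilde\tau$ is the minimum of $\hat\tau$ and the times $n+6\Delta$
over all pairs that pass. It is a stopping time because $\ell^2\le5\Delta$ for
small $\eps$.

Condition (T2) is the usual expansion property of a sparse random bipartite
graph. It does not imply independence. The next result shows that it still
prevents dependence from hiding a large expected score.

\begin{proposition}\label{prop:robust}
Consider any population and a fixed finite set $J$ such that
$p_j\le8\Gamma\eps$ for $j\in J$ and
$\sum_{j\in J}g(p_j)\ge\eps^{-7\zeta/2}$. The probability that (T2) and (T3)
both hold tends to zero as $\eps\to0$, uniformly over the population, $J$ and
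$(n,\mu)$.
\end{proposition}

\subsection{Impossibility for very large total mass}

\begin{theorem}\label{thm:huge}
For $\delta\in(0,1/2)$ there is $C$ such that the following holds for all
small $\eps$. There is $p$ with $S\le e^{CL^2}$ and
$n^\star(p)\ge L/(3\eps)$ such that every valid rule satisfies
\[
\P_p\bigl(\tau\le(e-\delta)\,n^\star_\delta(p)\bigr)<1/2 .
\]
\end{theorem}

In this example the very rare categories are numerous enough to produce every
sparse column many times. They hide the co-occurrences that would reveal
dependence.

\section{Discussion}

For small thresholds, dependence between categories raises the required sample
size by at most a factor $e$ to first order, and this factor is attained. When
the total mass is polynomial and the categories are independent, protection
against dependence adds an arbitrarily small multiple of $L/\eps$ to the local
minimax sample size.

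The rule $\hat\tau$ uses only the counts and is easy to compute, although we
have not studied it numerically. The rule $\tilde\tau$ is a theoretical
construction: its tests range over many subsets, and its guarantee requires a
very small $\eps$. A practical version would be useful. We also leave open the
range $L\ll\log S\ll L^2$, and whether $n_\delta^\star$ can be replaced by
$n^\star$ in Theorem~\ref{thm:free}. Finally, strong positive dependence can
make discovery easier than under independence, and our rules do not try to
exploit it.

\clearpage
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand\thesection{A\arabic{section}}
\renewcommand\theequation{A\arabic{equation}}

\begin{center}
\LARGE Appendix for:\\
``The cost of dependence in sequential sampling for unseen categories''
\end{center}

We use three standard facts.
\begin{enumerate}
\item[(F1)] (Chernoff.) If $Y$ is a sum of independent $[0,1]$-valued
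variables, then $\P(Y\le\E Y/2)\le e^{-\E Y/8}$ and
$\P(Y\ge y)\le(e\,\E Y/y)^y$. If $Y\sim\Bin(n,x)$, then
$\P(n\,\kl(Y/n,x)>z)\le2e^{-z}$.
\item[(F2)] (Markov.) Give nonnegative weights to finitely many events, each
of probability at least $1-\beta$. With probability at least $1-2\beta$, those
that occur carry at least half of the total weight.
\item[(F3)] (Cauchy--Schwarz.) If the likelihood ratios of the factors of two
product measures have variances $v_j$, then the total variation distance is at
most $\frac12(e^{\sum_jv_j}-1)^{1/2}$.
\end{enumerate}

\section{Proofs for Section~\ref{sec:bound}}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Fix $u>0$. By (F1), $p_j\in I_n(N_j)$ with probability at least $1-\alpha/4$.
If this happens and $p_j\ge u$, then $w_n(N_j;u)\ge(1-p_j)^n$. By (F2),
$\hat\Lambda_n(u;\alpha)\ge\Lambda_n(u)/2$ with probability at least
$1-\alpha/2$. Hence
\begin{equation}\label{eq:key}
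\Lambda_n(u)>\alpha/2\quad\Longrightarrow\quad
\P\bigl(\hat\Lambda_n(u;\alpha)\le\alpha/4\bigr)\le\alpha/2 .
\end{equation}
Let $u_0=\inf\{u>0:\Lambda_n(u)\le\alpha/2\}$. Letting $u\downarrow u_0$ in
the union bound gives $\P(\Mmax>u_0)\le\alpha/2$. Since $\hat\Lambda_n$ is
nonincreasing in $u$, \eqref{eq:key} gives $\P(U_n(\alpha)<u)\le\alpha/2$ for
$0<u<u_0$. Thus $\P(U_n(\alpha)<u_0)\le\alpha/2$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $\eta\in(0,1/20]$ and $i\ge i_0(\alpha,\eta)$, and put $m=m_i$ and
$t=m\eps$. In every population,
\begin{align}
\P(\hat\tau>m)
&\le\frac4{\alpha_i}\Bigl[\sum_{j:p_j<\eps}y_j^{(1-\eta)t}
+\sum_{j:p_j\ge\eps}\min\{e^{-t},e^{-0.6mp_j}\}\Bigr]\label{eq:mean1}\\
&\le\frac4{\alpha_i}\,e^{1-(1-\eta)t}\sum_j\min\{1,\lambda_j\}.\label{eq:mean2}
\end{align}
\end{lemma}

\begin{proof}
We have $\kl(z,x)\ge(z-x)^2/(2\max\{z,x\})$, which is at least $\eta^2x/3$
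when $|z-x|>\eta x$. Also $t\ge i$, so $\eta^2t/3>\log(8/\alpha_i)$ for
$i\ge i_0$. Hence, at level $\alpha_i$, any $x\ge\eps$ in $I_m(k)$ satisfies
$|k-mx|\le\eta mx$. It follows that
\[
w_m(k;\eps)\le\indic\{k\ge(1-\eta)t\}\min\{e^{-t},e^{-(1-\eta)k}\}.
\]
We use $\E\theta^{N_j}\le e^{mp_j(\theta-1)}$ for $\theta>0$. If
$0<\lambda_j<1$, the choice $\theta=1/\lambda_j$ gives
\[
\E w_m(N_j;\eps)\le e^{-t}\lambda_j^{(1-\eta)t}e^{t(1-\lambda_j)}
\le y_j^{(1-\eta)t}.
\]
If $p_j\ge\eps$, the choice $\theta=e^{-(1-\eta)}\le0.4$ gives
$\E w_m(N_j;\eps)\le e^{-0.6mp_j}$. Markov's inequality yields
\eqref{eq:mean1}. Then \eqref{eq:mean2} follows from
$y_j\le\min\{\lambda_j,1/e\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
Finiteness follows from \eqref{eq:mean2} as $i\to\infty$. If
$\Lambda_{m_i}(\eps)\le\alpha_i/2$, a relevant category is unseen at time
$m_i$ with probability at most $\alpha_i/2$. Otherwise, by \eqref{eq:key}, the
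rule stops at $m_i$ with probability at most $\alpha_i/2$. In both cases it
errs at $m_i$ with probability at most $\alpha_i/2$, and
$\sum_i\alpha_i=\alpha$.
\end{proof}

\section{Proofs for Section~\ref{sec:dependent}}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\tau$ be product-valid with $\P_p(\tau\le n)\ge1/2$. All relevant
categories are seen by time $n$ with $\P_p$-probability at least
$1/2-\alpha\ge1/4$. By independence this probability is at most
$e^{-\Lambda_n(\eps)}$, which proves the first inequality.

\emph{Step 1: a truncated second moment.}
Let $0<p_j<\eps$ and write $\lambda=\lambda_j$. Let $P_j$ and $Q$ be the laws
of a column $z\in\{0,1\}^n$ with prevalence $p_j$ and $\eps$ respectively, and
let $|z|$ be its count. Since $(1-p_j)^{-n}\le e^{s\lambda}$,
\[
\chi_j:=\sum_{|z|\le k}\frac{Q(z)^2}{P_j(z)}
\le(1-\eps)^{2n}e^{s\lambda}\sum_{i\le k}\frac{(s/\lambda)^i}{i!}.
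\]
If $\lambda\le1/e$, the last sum is at most
$(e\lambda)^{-k}e^{es}\le\lambda^{-k}$. If $\lambda>1/e$, it is at most
$e^{s/\lambda}\le e^{s\lambda}\lambda^{-k}$, because
$1/\lambda-\lambda=2\sinh(\log(1/\lambda))\le e\log(1/\lambda)$. As $k\ge2s$,
we obtain
\[
\chi_j\le(1-\eps)^{2n}y_j^{-k}.
\]
The Cauchy--Schwarz and Markov inequalities also give
$\chi_j\ge Q(|z|\le k)^2\ge1/4$.

\emph{Step 2: hiding relevant categories.}
Suppose that some finite set of such categories has $W=\sum_jy_j^k>100$. For
$j$ in this set put $\pi_j=3(1-\eps)^{-n}y_j^k/W$. Then
$\sum_j\pi_j^2\chi_j\le9/W\le0.09$, and in particular $\pi_j\le0.6$. Raise
each $p_j$ to $\eps$ independently with probability $\pi_j$, and sample $n$
units from the resulting product population.

Some raised category is unseen with probability at least $1-e^{-3}$. Some
raised category has count above $k$ with probability at most
\[
3(1-\eps)^{-n}Q(|z|>k)\le3\sum_{i>k}\frac{s^i}{i!}\le3e^{es-k-1}\le3e^{-6}.
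\]
Replace each raised column with count above $k$ by a fresh draw from $P_j$.
The columns remain independent. Column $j$ now has likelihood ratio
$1+\pi_j(r_j-\E_{P_j}r_j)$ with respect to $P_j$, where
$r_j=(Q/P_j)\indic\{|z|\le k\}$. Its variance is at most $\pi_j^2\chi_j$. By
(F3), the modified data are within $\frac12(e^{0.09}-1)^{1/2}<0.16$ of $\P_p$
in total variation. The average error probability of $\tau$ is therefore at
least $1/2-0.16-3e^{-6}-e^{-3}>1/4$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\eta\le1/20$ and $\eps_0$ with
$(1-2\eta)(1-\eps_0)^2(e+\delta)\ge e$. Let $n,s,k$ be as in
Proposition~\ref{prop:lower}, and let $C'\ge\max\{7,i_0+1\}$. Consider any $i$
with
\[
m=m_i\ge(e+\delta)n+C'/\eps+4\log(1+S),
\]
and put $t=m\eps$. Then $i\ge C'-1$ and $(1-2\eta)t\ge es+6\ge k$. We bound
the bracket in \eqref{eq:mean1} in three parts, using
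Proposition~\ref{prop:lower} for the first two.

Since $y_j\le1/e$, the categories with $p_j<\eps$ contribute at most
$100e^{-\eta t}$. If $\eps\le p_j\le1/2$, then
$(1-p_j)^n\ge e^{-1.39np_j}\ge e^{-0.52mp_j}$, so these categories contribute
at most $e^{-0.08t}\log4$. At most $2S$ categories have $p_j>1/2$, and they
contribute at most $2Se^{-0.3m}\le2e^{-0.05m}$.

Hence $\P(\hat\tau>m_i)\le416e^{-\eta i}/\alpha_i$. For $C'$ large, these
bounds sum over $i\ge C'-1$ to at most $\delta$. Consecutive times $m_i$
differ by at most $2/\eps$, so both claims hold with $C=C'+4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zipf}]
Here $\sum_j\min\{1,\lambda_j\}=O(\eps^{-1/\gamma})$. Taking $\eta$ small in
\eqref{eq:mean2} gives $\P(\hat\tau\le(1+\delta)L/(\gamma\eps))\to1$ for every
$\delta>0$. Applied to $\P_p$, this bounds $n^\star(p)$ from above. It also
bounds the local benchmark of Section~\ref{sec:independent}, since a
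perturbation at most triples $\sum_j\min\{1,\lambda_j\}$. Conversely, the
number of $j$ with $\eps\le p_j\le(1+\delta)\eps$ is of order
$\eps^{-1/\gamma}$. The first inequality of Proposition~\ref{prop:lower} then
gives $n^\star(p)\ge(1-o(1))L/((1+\delta)\gamma\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Choose $\eta\in(0,1/10)$ with $(1-\eta)^4e>e-\delta$. Then choose
$\lambda\in(0,1/10)$ so small that $\theta=(1-\eta)\lambda$ satisfies
$3\lambda(\eta^2\theta)^{-(1-\eta)}\le1/2$. Put
\[
k=\Bigl\lfloor\frac{L}{\log(1/(3\lambda))}\Bigr\rfloor,\qquad
K=\lfloor(3\lambda)^{-k}\rfloor,\qquad
n_0=\Bigl\lceil\frac{k}{(1-\eta)e\eps}\Bigr\rceil .
\]
A unit is \emph{rich} with probability $\eps/(1-\eta)$, and empty otherwise. A
rich unit contains each of $K$ categories independently with probability
$\theta$. Every prevalence equals $\lambda\eps$, and
$3\lambda/\eps-1\le K\le1/\eps$. Thus $S\le1$, and the second inequality of
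Proposition~\ref{prop:lower} gives $n^\star(p)\ge cL/\eps$.

\emph{Step 1: $n_0$ units suffice under independence.}
Consider the rule that stops at $n_0$ if all counts are below $k$, and never
stops otherwise. A relevant category satisfies
$\P(N_j=0)\le\P(N_j=k)/R$, where
\[
R=\binom{n_0}{k}\Bigl(\frac\eps{1-\eps}\Bigr)^k
\ge\frac{((n_0-k)\eps)^k}{k!}
\ge\frac1{e\sqrt k}\Bigl(\frac{1-e\eps}{1-\eta}\Bigr)^k\to\infty .
\]
In any product population, the error probability is thus at most
\[
\frac1R\sum_j\P(N_j=k,\ N_l<k\text{ for all }l\ne j)\le\frac1R ,
\]
because the events are disjoint. So the rule is product-valid for small
$\eps$. If $q$ is a $1/2$-perturbation of $p$, then by (F1)
\[
\P_q\bigl(\max_jN_j\ge k\bigr)\le2K(1.5\,e\,n_0\lambda\eps/k)^k
\le2K(2\lambda)^k\to0 .
\]
Hence $n^\star(p)\le n^\star_{1/2}(p)\le n_0$.

\emph{Step 2: $(e-\delta)n_0$ units do not suffice under dependence.}
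Let $m=\lfloor(e-\delta)n_0\rfloor$ and $k'=(1-\eta)k$. For small $\eps$, the
number $H$ of rich units among the first $m$ has mean at most $(1-\eta)^2k$.
So $H\le k'$ with probability $1-o(1)$.

Form a random alternative population as follows. Independently for each
category, with probability $\pi=3\eta^{-k'}/K$, raise its inclusion
probability in rich units to $1-\eta$. A raised category has prevalence
$\eps$. Condition on the set of rich units, which has the same law in all
these populations, and suppose that $H\le k'$. Some raised category is unseen
with probability at least $1-\exp(-K\pi\eta^H)\ge1-e^{-3}$. The columns are
conditionally independent. Since
$(1-\eta)^2/\theta+\eta^2/(1-\theta)\le1/\theta$, the variances of their
likelihood ratios sum to at most
\[
K\pi^2\theta^{-k'}=9(\eta^2\theta)^{-k'}/K\le18\cdot2^{-k}.
\]
This tends to zero, which also shows that $\pi<1$. By (F3), every valid rule
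has $\P(\tau\le m)\le\alpha+e^{-3}+o(1)<1/2$ in the original population.
\end{proof}

\section{Proofs for Section~\ref{sec:independent}}

Until the proof of Theorem~\ref{thm:huge} we use the notation of
Section~\ref{sec:construction}, and $\eps$ is sufficiently small. Constants
$C$ may change from line to line and depend only on $A$ and $\delta$, unless
stated otherwise. All $o(1)$ terms are uniform over populations. Note that
$n\eps$ is of order $L$.

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Let $\tau$ be product-valid with $\P_q(\tau\le n)\ge1/2$ for all
$\delta$-perturbations $q$ of $p$. For a finite measure $\nu$ on $[0,\bar x]$,
add to $p$ categories whose prevalences form a Poisson process with intensity
$\nu$. Let $Q_\nu$ be the law of the unlabelled data from $n$ units of this
random product population. Put
\[
\phi_k(\nu)=\int\P(\Bin(n,x)=k)\,\nu(dx),\qquad
\Lambda(\nu)=\int_{[\eps,\bar x]}(1-x)^n\,\nu(dx).
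\]
Let $D=\ell^2$ and $\sigma_k=\max\{1,\phi_k(\mu)^{1/2}\}$.

\emph{Step 1: the rule stops under $Q_\mu$.}
By \eqref{eq:profile} and Markov's inequality, with probability $1-o(1)$ each
component $\mu_r\upsilon_r$ adds at most $\delta K_r/2$ categories. Match them
to distinct categories with $p_j\in[x_r,x_r+\omega)$. Matched prevalences
differ by at most $2\omega\le\delta p_j$, and the added mass is at most
$\delta\sum_rK_rx_r\le\delta S$. The population is then a
$\delta$-perturbation of $p$, so $Q_\mu(\tau\le n)\ge1/2-o(1)$.

\emph{Step 2: no $\nu$ with $\Lambda(\nu)\ge3$ satisfies}
\begin{equation}\label{eq:box}
|\phi_k(\nu)-\phi_k(\mu)|\le\sigma_k/(10D),\qquad k=1,\ldots,D .
\end{equation}
Suppose one does. The numbers of added categories with counts $k=1,\ldots,n$
are independent Poisson variables with means $\phi_k(\nu)$. Given these
numbers, the law of the data does not depend on $\nu$. The total variation
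distance between Poisson laws with means $u$ and $v$ is at most
$\min\{|u-v|,|\sqrt u-\sqrt v|\}$. Hence
\[
d_{\mathrm{TV}}(Q_\mu,Q_\nu)\le\frac1{10}
+\sum_{k>D}\bigl(\phi_k(\mu)+\phi_k(\nu)\bigr).
\]
For $0<x\le\bar x$, since $n\bar x\le CL$,
\[
\frac{\P(\Bin(n,x)>D)}{\P(\Bin(n,x)=1)}
\le\frac{(n\bar x)^De^{2n\bar x}}{D!}\le e^{-D}.
\]
The sum over $k>D$ is thus at most
$e^{-D}(\phi_1(\mu)+\phi_1(\nu))\le CMe^{-D}=o(1)$. The number of added
categories that are relevant and unseen is Poisson with mean
$\Lambda(\nu)\ge3$. So $\tau$ has average error probability at least
$1/2-1/10-e^{-3}-o(1)>1/4$, a contradiction.

\emph{Step 3: separation.}
The convex set $\{(\phi_k(\nu))_{1\le k\le D}:\Lambda(\nu)\ge3\}$ is disjoint
from the box \eqref{eq:box}. So there is a nonzero function $s$, supported on
$\{1,\ldots,D\}$, such that
\begin{equation}\label{eq:sep}
\int\E_xs\,\nu(dx)\ge\int\E_xs\,\mu(dx)+\frac1{10D}\sum_k|s(k)|\sigma_k
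\qquad\text{whenever }\Lambda(\nu)\ge3 .
\end{equation}
Adding an arbitrarily large point mass to $\nu$ shows that $\E_xs\ge0$ on
$[0,\bar x]$. The right side of \eqref{eq:sep} is therefore positive, and we
scale $s$ to make it equal to $1/(10D)$. Then $\int\E_xs\,d\mu\le1$ and
$\sum_k|s(k)|\sigma_k\le1$. The latter gives $|s|\le1$ and
$\int\E_xs^2\,d\mu\le1$. Taking for $\nu$ the point mass $3(1-x)^{-n}$ at
$x\in[\eps,\bar x]$ gives $\E_xs\ge(1-x)^n/(30D)$.

Let $a=(s+s^2)/4$. Then $a^2\le s^2/4$, and $\E_xs^2/4\le\E_xa$ on
$[0,\bar x]$. Also $\E_xa\ge\E_xs/4$ and $\int\E_xa\,d\mu\le1/2$. Since
$120D\le L^3$, the function $a$ satisfies \eqref{eq:cert}.
\end{proof}

Smoothing allows covariances to be bounded by products of \emph{means}, even
though the score takes both signs.

\begin{lemma}\label{lem:smooth}
For $x,x'\in[0,\bar x/2]$ we have $1/M\le g(x)\le2$,
$\E_x\bar a^2\le2g(x)$ and
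\begin{equation}\label{eq:lip}
|\log g(x)-\log g(x')|\le Cn|x-x'| .
\end{equation}
If two categories have prevalences $x,x'$ and their indicators have covariance
$c$, then their counts $N,N'$ in $n$ units satisfy
\begin{equation}\label{eq:cov}
|\mathrm{Cov}(\bar a(N),\bar a(N'))|\le g(x)g(x')\bigl(e^{Cn|c|}-1\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $f(x)=\E_xa$, which lies in $[0,1]$ for $x\le\bar x$. With $\kappa$ the
density of $V$,
\begin{equation}\label{eq:g}
g(x)=\frac1M+\int_0^\omega f(x+(1-x)v)\,\kappa(v)\,dv .
\end{equation}
This gives the bounds on $g$. Jensen's inequality and the first condition in
\eqref{eq:cert} give $\E_x\bar a^2\le2/M^2+2(g(x)-1/M)\le2g(x)$.

Write $(n)_d=n(n-1)\cdots(n-d+1)$. We claim that
\begin{equation}\label{eq:deriv}
|g^{(d)}(x)|\le C^d(n)_d\,g(x),\qquad 1\le d\le n .
\end{equation}
The ratio $g^{(d)}(x)/(n)_d$ is an average of $d$th differences of $\bar a$,
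so it is at most $2^d$ in absolute value. For $d>\ell$ this proves
\eqref{eq:deriv}, since $g\ge1/M\ge e^{-(A+2)d}$.

Now let $d\le\ell$. The polynomial $\kappa$ vanishes to order $\ell$ at $0$
and $\omega$, so integration by parts gives
\[
g^{(d)}(x)=(x-1)^{-d}\int_0^\omega f(x+(1-x)v)\,
\bigl[(1-v)^d\kappa(v)\bigr]^{(d)}\,dv .
\]
Put $\rho=\min\{v,\omega-v\}$. The polynomial in brackets has at most $3\ell$
roots, each at distance at least $\rho$ from $v$. Its $d$th derivative is
therefore at most $\kappa(v)(3\ell/\rho)^d$ in absolute value. Moreover
\begin{equation}\label{eq:kappa}
\kappa(v)\le\frac{2\ell+1}\omega\min\{1,(4\rho/\omega)^\ell\}.
\end{equation}
Let $\xi=e^{-A-3}/4$. The region $\rho\ge\xi\omega$ contributes at most
$(3\ell/(\xi\omega))^d(g(x)-1/M)$ to the integral. Since $d\le\ell$, the
region $\rho<\xi\omega$ contributes at most
\[
(3\ell/(\xi\omega))^d(2\ell+1)(4\xi)^\ell\le(3\ell/(\xi\omega))^d/M .
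\]
As $\ell/\omega\le Cn$ and $n^d\le2^d(n)_d$, this proves \eqref{eq:deriv}.

The case $d=1$ gives \eqref{eq:lip}. For \eqref{eq:cov}, we use the expansion
\[
\bar a(z_1+\cdots+z_n)=\sum_{d=0}^n\frac{g^{(d)}(x)}{(n)_d}
\sum_{|I|=d}\prod_{i\in I}(z_i-x),\qquad z\in\{0,1\}^n .
\]
An expansion of this form exists by symmetry and multilinearity. Its
coefficients are identified by taking Bernoulli expectations and comparing
with Taylor's formula for $g$. Since units are independent, the covariance
equals
\[
\sum_{d\ge1}\binom nd\frac{g^{(d)}(x)\,g^{(d)}(x')}{(n)_d^2}\,c^d ,
\]
and \eqref{eq:deriv} gives \eqref{eq:cov}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
Fix a constant $R\ge4(A+3)$ and consider the condition
\begin{equation}\label{eq:expand}
n\,\E(|X\cap F|-1)_+\le R|F|\qquad\text{for all }F\subseteq J,\ |F|\le\ell .
\end{equation}
Suppose it fails for some $F$. The sum in (T2), divided by $|F|$, is a sum of
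independent $[0,1]$-valued variables with mean above $R$. By (F1), (T2) holds
with probability at most $e^{-R/8}$. As $R$ is arbitrary, it suffices to show
that under \eqref{eq:expand}, (T3) holds with probability $o(1)$. Constants
may now depend on $R$.

\emph{Step 1: few units carry much weight.}
Call a probability vector $\pi$ on $J$ \emph{spread} if
$\max_j\pi_j\le\eps^\zeta$, and put $h_\pi(X)=\sum_{j\in X\cap J}\pi_j$. We
claim that
\begin{equation}\label{eq:spread}
n\,\E\min\{\ell h_\pi^2,h_\pi\}\le11R\qquad\text{for every spread }\pi .
\end{equation}
Draw $\ell$ categories independently from $\pi$, and let $Z$ be the number of
draws that lie in $X$. If the draws are distinct we apply \eqref{eq:expand}.
They fail to be distinct with probability at most $\ell^2\eps^\zeta$, and
given any draws the mean of $Z$ is at most $8\Gamma\eps\ell$. Hence
\[
n\,\E(Z-1)_+\le R\ell+8\Gamma n\eps\,\ell^3\eps^\zeta\le2R\ell .
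\]
On the other hand, $\E[(Z-1)_+\mid X]=\varphi(h_\pi(X))$, where
$\varphi(h)=\ell h-1+(1-h)^\ell$. This function is convex,
$\varphi(0)=\varphi'(0)=0$, and $\varphi''\ge\ell^2/e$ on $[0,1/\ell]$. So
$\varphi(h)\ge\ell\min\{\ell h^2,h\}/(2e)$, and \eqref{eq:spread} follows.

\emph{Step 2: removing the influential units.}
Let $G=\sum_{j\in J}g(p_j)$ and $\pi_j=g(p_j)/G$. This vector is spread, since
$g\le2$. Let $B$ be the event $\{h_\pi(X)>1/\ell\}$. By \eqref{eq:spread},
\begin{equation}\label{eq:B}
n\,\P(B)\le11R\ell,\qquad n\,\E[h_\pi^2;B^c]\le11R/\ell .
\end{equation}
In particular $\P(B)\le C\eps$. Put $b_j=n\,\P(\{j\in X\}\cap B)$. For
\emph{every} spread vector $\psi$, \eqref{eq:spread} and \eqref{eq:B} give
\begin{equation}\label{eq:b}
\sum_j\psi_jb_j=n\,\E[h_\psi;B]
\le n\,\E[h_\psi;h_\psi>1/\ell]+n\,\P(B)/\ell\le22R .
\end{equation}
Let $\P'$ be the law of $X$ given $B^c$, with prevalences $p_j'$. For $j\in J$
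we have $p_j'\le2p_j\le\bar x/2$ and
\[
n|p_j'-p_j|=\frac{|np_j\P(B)-b_j|}{1-\P(B)}\le1+2b_j .
\]
So \eqref{eq:lip} gives
\begin{equation}\label{eq:ratio}
|\log g(p_j')-\log g(p_j)|\le C(1+b_j).
\end{equation}
Let $G'=\sum_{j\in J}g(p_j')$ and $\pi_j'=g(p_j')/G'$. By Jensen's inequality,
\eqref{eq:ratio} and \eqref{eq:b},
\[
G'/G\ge\exp\Bigl(-C\sum_j\pi_j(1+b_j)\Bigr)\ge c_0
\]
for a constant $c_0>0$. Hence $\pi'$ is spread too, and \eqref{eq:b} applies
to it.

\emph{Step 3: concentration after the removal.}
Let $Y=\sum_{j\in J}\bar a(N_j')$, where the $N_j'$ are the counts in $n$
independent units from $\P'$. Then $\E Y=G'$. For $j\ne l$ put
$t_{jl}=n\,\P'(j,l\in X)$. By \eqref{eq:expand} with $F=\{j,l\}$, we have
$t_{jl}\le4R$. Under $\P'$, the two indicators have a covariance $c$ with
$n|c|\le t_{jl}+CL\eps$. Lemma~\ref{lem:smooth} therefore gives
\[
\frac{\mathrm{Var}\,Y}{G'^2}\le\frac2{G'}+CL\eps
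+C\sum_{j\ne l}\pi_j'\pi_l'\,t_{jl}.
\]
Let $\beta=\sqrt{\log\ell}$. By \eqref{eq:b} for $\pi'$, the pairs with
$\max\{b_j,b_l\}>\beta$ contribute at most $4R\cdot44R/\beta$ to the sum. If
$b_j\le\beta$, then $\pi_j'\le e^{C\beta}\pi_j$ by \eqref{eq:ratio} and
$G'\ge c_0G$. By \eqref{eq:B}, the remaining pairs contribute at most
\[
e^{2C\beta}\,n\,\E[h_\pi^2\mid B^c]\le22R\,e^{2C\beta}/\ell .
\]
Both contributions tend to zero. By Chebyshev's inequality, with probability
$1-o(1)$,
\[
Y\ge G'/2\ge c_0\eps^{-7\zeta/2}/2>\eps^{-3\zeta}.
\]

Finally, continue the main sample indefinitely and take the first $n$ units
for which $B$ does not occur. They are independent with law $\P'$. By
\eqref{eq:B} and Markov's inequality, with probability $1-o(1)$ they all lie
among the first $n+\ell^2$ units. Hence (T3) fails with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
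\emph{Step 1: screening.}
Since $\Delta\eps\ge\zeta L$ and $\Gamma\zeta=A+3$, Chebyshev's inequality and
(F1) give the following bounds, uniformly in $j$.
\begin{enumerate}
\item[(a)] If $p_j\ge\eps$, then $\P(j\in J^+)=1-o(1)$. If also
$p_j\le\Gamma\eps$, then $\P(j\in J)=1-o(1)$.
\item[(b)] If $p_j>8\Gamma\eps$, then
$\P(j\in J)\le e^{-\Delta p_j/8}\le\eps^{A+3}$.
\item[(c)] If $p_j<\eta\eps$, then
$\P(j\in J)\le(2e\lambda_j)^{\Delta\eps/2}\le(\lambda_j/\eta)\,\eps^{A+3}$.
\end{enumerate}

\emph{Step 2: validity.}
The rule $\hat\tau$ errs with probability at most $\alpha/2$, and the number
of pairs $(n,\mu)$ is bounded. So it suffices to fix a pair and show that,
with probability $1-o(1)$, either it does not pass or every relevant category
is seen by time $n+6\Delta$.

If there are more than $2M$ relevant categories, then (T1) fails with
probability $1-o(1)$, by (a) and (F2). Suppose there are at most $2M$. Those
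with $p_j>\Gamma\eps$ are all seen by time $\Delta$, except with probability
at most $2M\eps^{A+3}=2\eps$. For the others put
\[
\Lambda'=\sum_{j:\eps\le p_j\le\Gamma\eps}(1-p_j)^n .
\]
If $\Lambda'\le\eps^{-5\zeta}$, one of them is unseen at time $n+6\Delta$ with
probability at most $\Lambda'e^{-6\Delta\eps}\le\eps^\zeta$.

Suppose $\Lambda'>\eps^{-5\zeta}$. By (a), (b) and (F2), with probability
$1-o(1)$ the set $J$ carries at least half of $\Lambda'$ and contains no
category with $p_j>8\Gamma\eps$. Since $\eta\le1/\Gamma$, we have
$(1-\omega)^n\ge e^{-2n\omega}\ge\eps^\zeta$. Then \eqref{eq:g} and the second
condition in \eqref{eq:cert} give
\[
\sum_{j\in J}g(p_j)\ge L^{-3}\eps^\zeta\Lambda'/2\ge\eps^{-7\zeta/2}.
\]
The main sample is independent of $J$. By Proposition~\ref{prop:robust}, the
pair passes with probability $o(1)$. This proves (i).

\emph{Step 3: efficiency.}
Work under $\P_p$ with $S\le\eps^{-A}$. By \eqref{eq:mean2}, with its
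parameter set to $1/20$, we have $\hat\tau\le2(A+1)L/\eps$ with probability
$1-o(1)$. So we may assume that $n^\star_\delta(p)\le2(A+1)L/\eps$. Let $n$ be
the least multiple of $\Delta$ with $n\ge n^\star_\delta(p)$, and let $\mu$ be
the profile of $p$. By Proposition~\ref{prop:dual}, $(n,\mu)$ has a
certificate. Since $n+6\Delta\le n^\star_\delta(p)+\delta L/\eps$, it remains
to show that this pair passes with probability $1-o(1)$.

By Markov's inequality, $\E|J^+|\le2S/\eps\le2\eps M$. Together with (b) and
(c), this shows that with probability $1-o(1)$, (T1) holds and
$p_j\in[\eta\eps,8\Gamma\eps]$ for all $j\in J$. Condition on such a screening
sample.

For $F\subseteq J$ with $|F|\le\ell$, independence gives
\[
\E\,\eps^{-(|X\cap F|-1)_+/2}
\le1+\sum_{k\ge2}(8\Gamma\eps\ell)^k\eps^{-(k-1)/2}
\le1+C\ell^2\eps^{3/2}.
\]
The product of these bounds over the main sample is at most $2$. So $F$
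violates (T2) with probability at most $2\eps^{(A+3)|F|}$. Summing over $F$,
(T2) fails with probability at most
$2\sum_{k\ge1}M^k\eps^{(A+3)k}=o(1)$.

If $p_j\in[x_r,x_r+\omega)$, then by \eqref{eq:kappa} the law of
$p_j+(1-p_j)V$ is at most $4(2\ell+1)\upsilon_r$. Since $\E_xa\ge0$, it
follows from \eqref{eq:g}, \eqref{eq:profile} and the third condition in
\eqref{eq:cert} that
\[
G=\sum_{j\in J}g(p_j)\le1+4(2\ell+1)\sum_rK_r\int\E_xa\,\upsilon_r(dx)
\le CL\eps^{-2\zeta}.
\]
For $|z|\le2$ we have $e^z\le1+z+2z^2$, so Lemma~\ref{lem:smooth} gives
$\E_xe^{\bar a}\le e^{5g(x)}$. By independence of the columns and a union
bound over the choices of units, (T3) fails with probability at most
\[
(n+\ell^2)^{\ell^2}\exp\bigl(5G-\eps^{-3\zeta}\bigr)=o(1).
\]
This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:huge}]
Choose $\eta$ as in the proof of Theorem~\ref{thm:sharp}, but now take
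$\lambda=\eps^{1/\eta}$ and $k=\lceil L\rceil$. Define $K,n_0,m,k'$ and $\pi$
by the formulas in that proof, and let $p$ consist of $K$ prevalences equal to
$\lambda\eps$. Then $S\le K\le e^{CL^2}$. Since
$\log K\sim k\log(1/\lambda)$, Proposition~\ref{prop:lower} gives
$n^\star(p)\ge(1-o(1))k/(e\eps)\ge L/(3\eps)$. Step~1 of that proof applies
unchanged and gives $n^\star_\delta(p)\le n_0$.

Form a random alternative population as follows. Mark units as rich
independently with probability $\eps/(1-\eta)$, and raise each category
independently with probability $\pi$. A raised category occurs only in rich
units, independently with probability $1-\eta$. The other categories behave as
under $\P_p$, regardless of the marks.

With probability $1-o(1)$, at most $k'$ of the first $m$ units are rich.
Condition on such marks. As before, some raised category is unseen with
probability at least $1-e^{-3}$. A raised column has count at most $k'$, and
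under $\P_p$ every such column has probability at least
$(\lambda\eps)^{k'}(1-\lambda\eps)^m\ge(\lambda\eps)^{k'}/2$. The variances of
the likelihood ratios of the columns therefore sum to at most
\[
2K\pi^2(\lambda\eps)^{-k'}
\le36\bigl[3\lambda(\eta^2\lambda\eps)^{-(1-\eta)}\bigr]^k
\le36\bigl(3\eta^{-2}\eps^\eta\bigr)^k .
\]
This tends to zero, which also shows that $\pi<1$. By (F3), every valid rule
has $\P_p(\tau\le m)\le\alpha+e^{-3}+o(1)<1/2$.
\end{proof}

\end{document}
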